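# Certifying proxies from data: nonparametric causal effects under hidden confounding with an unknown graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal methods recover a causal effect despite hidden confounding, provided one knows which covariates are valid proxies. We show that two conditions on the observed distribution can replace this knowledge. For a binary treatment and pre-treatment covariates, they imply that the proximal formula is correct, whatever the graph, the hidden variables and the functional forms. The only exceptions are finitely many values of one parameter of the treatment mechanism. When the hidden causes of the outcome have two proxies, our rules are complete against every procedure that uses the observed distribution. For arbitrary categorical models with a generic treatment mechanism, we determine exactly what any family of polynomial constraints implies about the effect. We also give confidence intervals whose coverage, averaged over the one parameter, holds uniformly over all causal models.

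## 1 INTRODUCTION

Observational studies seldom record the variables that actually drive a treatment decision. A medical record contains laboratory values but not frailty, and a survey contains test scores but not ability. Adjusting for such covariates leaves some of the confounding in place.

Entner, Hoyer and Spirtes (2013) showed that data can sometimes establish that adjustment suffices. If a covariate is associated with the outcome, and the association disappears once the treatment is added to the conditioning set, then that set is admissible. No knowledge of the graph is needed beyond a time ordering. When an effect exists but no set is admissible, however, their procedure must abstain, and they proved that independence tests can do no better.

Proximal inference (Kuroki and Pearl, 2014; Miao et al., 2018) is designed for this case. It uses two groups of covariates as measurements of the confounder. The analyst must know which covariates play which role, that certain edges are absent, and that no further confounder has been missed. The methods we know of for finding proxies from data assume linear models.

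In this paper we show that the data can vouch for a proximal estimate, nonparametrically and without the graph. The argument rests on one operation: letting a fraction of the units receive a random treatment. An equation that holds for structural reasons survives this operation, and its survival constrains the interventional distribution. We derive two rules from this observation and prove that they are sound. We then show that the operation yields everything that a generic treatment mechanism allows one to conclude.

## 2 MODEL AND PROBLEM SETUP

We use the setting of Entner et al. (2013). A structural model with independent noise terms has an unknown directed acyclic graph (DAG) over a treatment $x$, an outcome $y$, observed covariates $\mathcal W$ and hidden covariates $\mathcal U$. No covariate is a descendant of $x$ or $y$, and $y$ is not a parent of $x$. Hidden mediators are absorbed into the mechanism of $y$, and there is no selection bias.

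The treatment is binary, with probability bounded away from 0 and 1 given its parents. The outcome $y(j)$ under $\mathrm{do}(x=j)$ is integrable, and the targets are $\theta_j=E[y(j)]$ for $j=0,1$. The covariates may take values in any measurable spaces. We do not assume faithfulness.

A model is *categorical* if all variables are finite-valued with strictly positive probability tables. We then identify $y$ with its vector of indicators, so that $\theta_j=P(y\mid \mathrm{do}(x=j))$. "Almost every" refers to Lebesgue measure on the tables.

**Definition 1 (Bridge).** *Let $A,V\subseteq\mathcal W\cup\{x\}$, possibly overlapping. A variable $f$ has a* bridge *from $V$ given $A$ if $E[f-h(V)\mid A]=0$ for some integrable $h(V)$.*

Proximal inference starts from sets $A,V\subseteq\mathcal W$, with $Z=A\cap V$. It assumes that for some hidden set $U$ and some functions $h_j$,

$$
(y(j),V)\perp\!\!\!\perp(x,A)\mid U,Z,\qquad E[y(j)-h_j(V)\mid U,Z]=0. \tag{1}
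$$

Taking expectations gives an observable equation and a formula for the effect:

$$
E[y-h_j(V)\mid A,\,x=j]=0, \tag{2}
$$

$$
\theta_j=E[h_j(V)]. \tag{3}
$$

Assumption (1) concerns hidden variables, and (2) alone does not imply (3).

As an example, let $G_1$ have edges $w\to x\to y$ and a hidden $u$ pointing into $x$, $y$ and two covariates $a$ and $v$. Let $G_2$ contain, in addition, a second hidden parent of $x$ and $y$. Neither graph has an admissible set, and they entail the same observed independencies. With informative proxies, (1) holds in $G_1$ for $A=\{a,w\}$ and $V=\{v\}$. In $G_2$ it generally fails.

We seek a procedure that takes the observed distribution and returns one of:

- `'±'`, together with the values $\theta_0$ and $\theta_1$;
- `'0'`, meaning that $x$ is not a cause of $y$;
- `'?'`, meaning that no conclusion is drawn.

Our guarantees are stated through the following change of the treatment mechanism.

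**Definition 2 (Dilution).** *For $\lambda_0,\lambda_1\ge0$, the* diluted *model replaces $P(x=j\mid \mathrm{pa}(x))$ by*

$$
\frac{P(x=j\mid \mathrm{pa}(x))+\lambda_j}{1+\lambda_0+\lambda_1}.
$$

Dilution leaves the graph, the other mechanisms and the targets unchanged. It is a device of the analysis, and nobody has to carry it out.

## 3 INFERENCE RULES

For $A,V\subseteq\mathcal W$ and real $\lambda$, define the space of functions

$$
\mathcal R_j(\lambda)=\big\{E[(1\{x=j\}+\lambda)\,g(V)\mid A] : g(V)\text{ integrable}\big\}.
$$

Let $\mathcal K_j$ consist of the functions that lie in $\mathcal R_j(\lambda)$ for infinitely many $\lambda$. These objects depend only on the distribution of $(\mathcal W,x)$.

**R1\*:** If there are $A,V\subseteq\mathcal W$ such that, for $j=0,1$,

(i) every function in $\mathcal K_j$ has mean zero, and

(ii) equation (2) has a solution $h_j$,

then infer `'±'` and report $\theta_j=E[h_j(V)]$.

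**R2\*:** If there are $A\subseteq\mathcal W\cup\{x\}$ and $V\subseteq\mathcal W$ such that $y$ has a bridge from $V$ given $A$ but $x$ does not, then infer `'0'`.

If neither rule applies, return `'?'`.

A simple sufficient condition for (i) is

(i′) $E[x\,g(V)+g'(V)\mid A]=0$ only if $g=g'=0$.

Under (i′), the spaces $\mathcal R_j(\lambda)$ for two different values of $\lambda$ meet only in zero. For categorical covariates, (i′) says that the matrix $P(x,V\mid A)$ has full column rank.

Taking $V=Z$ and $A=Z\cup\{w\}$ gives a version of rule R1 of Entner et al. for conditional means. Condition (i′) then says that $w$ and $x$ are dependent in almost every stratum of $Z$. Condition (ii) says that $w$ does not help to predict the mean of $y$ given $x$ and $Z$. The two parts of their rule R2 correspond to R2\* with $V=Z$ and with $A=Z\cup\{x\}$ or $A=Z\cup\{w\}$. What is new is that $V$ need not be contained in $A$.

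To see why R1\* works, consider the error $E[y(j)-h_j(V)\mid A]$. If a bridge still exists after dilution by $\lambda$, then a change of bridge must absorb this error, which places it in $\mathcal R_j(\lambda)$. Condition (i) says that these spaces move too much to share an error with nonzero mean.

**Theorem 1 (Soundness).** *Fix any model as in Section 2, and sets $A,V$.*

*(a) For each $j$ and all but finitely many $\lambda_j$, the following holds. If the diluted model satisfies (i) and (ii) for $j$, then every solution $h_j$ satisfies (3). Under (i′) there are at most two exceptional values.*

*(b) If $\delta x$ is added to the outcome, R2\* applies to $A,V$ for at most one real $\delta$.*

*(c) In every categorical DAG, for almost every parameter value, all inferences made by R1\* and R2\* are correct.*

All proofs are in the Appendix. The number two cannot be lowered. The theorem does not assume (1), and the rest of the model may be chosen adversarially. Like faithfulness, it sets aside coincidences, and a parametric family that is not closed under dilution may consist entirely of them.

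Next we show that valid proxies pass the test when the treatment depends on $A$ other than through $U$ and $Z$.

**Theorem 2 (Applicability).** *Suppose that (1) holds. Then R1\* applies in each of the following cases.*

*(a) $A=Z\cup\{a,w\}$, where $a$ and $w$ may be vectors, and:*

- *$x\perp\!\!\!\perp a\mid w,U,Z$;*
- *$E[g(U,w,Z)\mid A]=0$ implies $g=0$, for integrable $g$;*
- *$P(x=1\mid w,U,Z)$ has positive variance given $(U,Z)$, almost surely.*

*(b) The model is categorical, $U$ has $k$ states, and $A=Z\cup\{a\}$, where $a$ is a parent of $x$ with at least $k+1$ levels. In each stratum $z$, any $k$ rows of the matrix $P(a,U\mid z)$ are linearly independent. Here the conclusion holds for almost every table of $x$.*

Case (a) allows continuous and multivariate confounders. Case (b) gives the cost of not knowing the graph. An analyst who knows it needs a proxy with $k$ levels (Miao et al., 2018), and one further level makes the result verifiable.

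We now turn to completeness. Call a measurable procedure *sound* if, in every categorical DAG and for almost every parameter value, it returns either a correct answer or `'?'`. It may use any feature of the observed distribution.

Let $U$ be the hidden parents of $y$, and $Z$ its observed parents other than $x$. A categorical DAG *has two proxies* if $\mathcal W\setminus Z$ splits into possibly empty sets $a,v,w$ such that:

- the sets $a$, $v$ and $w\cup\{x\}$ are mutually d-separated by $U\cup Z$;
- for almost every parameter value and every $z$, the matrices $P(a\mid U,z)$ and $P(v\mid U,z)$ have rank equal to the number of states of $U$.

This holds, for example, if each hidden parent of $y$ has two observed children with no other neighbours and at least as many levels. The rest of the graph is arbitrary. The procedure is told neither the split nor that one exists.

**Theorem 3 (Completeness).** *Let $G$ be a categorical DAG with two proxies. For almost every parameter value:*

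*(a) if $x$ is not a parent of $y$, then R2\* applies;*

*(b) if $x\to y$, and $x$ is d-connected to $w$ given $U\cup Z$, then R1\* applies;*

*(c) otherwise every sound procedure returns* `'?'`.

Thus the effect in $G_1$ can be learned without the graph. If $w$ is removed from $G_1$, no sound method can learn it, although the proximal formula remains true.

## 4 GENERAL CONSTRAINTS

Other models may reveal their effects through Verma constraints, rank conditions, or several bridges that are each inconclusive. For categorical models we can treat all of these together.

A *constraint* is a semialgebraic condition on the observed table $P(\omega,j,y)$, where $\omega$ is a value of $\mathcal W$. Fix any countable family $\mathcal C$ of constraints, for instance all those with rational coefficients. A *shift* adds a vector $\delta(y)$ with zero sum to every distribution $P(y\mid x=1,\text{other parents})$.

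**Definition 3 (Stability).** *A categorical model is* stable *if each constraint in $\mathcal C$ that it satisfies survives all sufficiently small changes of the table of $x$. If $x$ is a parent of $y$, these changes may be combined with small shifts.*

Stability concerns a table of unknown size, indexed by unknown and partly hidden parents. It turns out that two directions in this table suffice.

Call a pair $D=(D_0,D_1)$ a *candidate* if $D_j(\omega,y)>P(\omega,j,y)$ and $\sum_yD_j(\omega,y)=P(\omega)$. The true interventional tables $P(\mathcal W=\omega,\,y(j)=y)$ form a candidate. Define

$$
P^D_{\lambda,\delta}(\omega,j,y)=\frac{P(\omega,j,y)+\lambda_jD_j(\omega,y)+j\,\delta(y)\,[P(\omega,j)+\lambda_jP(\omega)]}{1+\lambda_0+\lambda_1}. \tag{4}
$$

A candidate *passes* if each constraint in $\mathcal C$ that holds for $P$ also holds for $P^D_{\lambda,\delta}$, for all real $(\lambda,\delta)$ near zero.

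**Theorem 4 (Exact identified set).** *In every categorical DAG, almost every parameter value is stable. For any positive table $P$:*

*(a) The interventional tables of stable models with observed table $P$ and an edge $x\to y$ are exactly the candidates that pass.*

*(b) A stable model with observed table $P$ and no such edge exists if and only if the candidate $D_0=D_1=P(\omega,y)$ passes with $\delta$ held at zero.*

No search over graphs or hidden state spaces is involved. The theorem also separates two tests that look alike.

**Corollary 1.** *For almost every parameter value of any categorical DAG:*

*(a) Let $\mathcal C$ consist of condition (ii) for one pair $A,V$, and suppose that (ii) holds. Then $(\theta_0,\theta_1)$ is identified among stable models if and only if (i) holds.*

*(b) Let $\mathcal C$ consist of any instrumental variable restrictions, that is, statements that $y$ has a bridge from $V$ given $A$ with $x\in V\setminus A$. Then a stable model with no effect reproduces the observed table.*

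Overidentifying restrictions can therefore certify proxies. Those for instruments, however numerous, cannot by themselves exclude a zero effect.

## 5 PRACTICAL ALGORITHM

For bridge constraints, Theorem 4 reduces to linear algebra. At each $(\lambda,\delta)$, a bridge is a solution of a linear system whose matrix does not involve $D$ and whose right-hand side is affine in $D$. Solvability is thus an affine condition on $D$.

If $D$ has $N$ entries, impose this condition at $N+1$ independent random values of $(\lambda,\delta)$. For almost every model, this almost surely leaves exactly the passing candidates (Lemma 1 in the Appendix). Sharp bounds on the effect follow by linear programming. The space $\mathcal K_j$ is computed in the same way.

With a finite sample, equation (2) can never be confirmed exactly. We therefore bound the bias by the size of its residual. Choose test functions $\phi(\mathcal W)\in\mathbb R^m$ and bridge features $\psi(\mathcal W)\in\mathbb R^k$ with Euclidean norms at most 1. Let the first coordinate of $\phi$ be the constant $1/2$. Put

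$$
\rho_j(\gamma)=E\big[1\{x=j\}\,\phi\,(y-\psi^\top\gamma)\big],\qquad S=E\big[\phi\,(x\psi^\top,\ (1-x)\psi^\top)\big].
$$

The number $\sigma=\min_{|z|=1}|Sz|$ measures the strength of condition (i′).

**Theorem 5 (Uniform bias bound).** *Fix any model and $\eta\in(0,1]$. For all $\lambda\in[0,1]$ outside a set of measure at most $4\eta$, the model diluted with $\lambda_0=\lambda_1=\lambda$ satisfies*

$$
\sigma\,\big|\theta_j-E[\psi^\top\gamma]\big|\le \frac{120}{\eta^{2}}\,|\rho_j(\gamma)|\qquad\text{for } j=0,1\text{ and all }\gamma .
$$

*Suppose further that $|y|\le1$, and that $\lambda$ is drawn from a density on $[0,1]$ bounded by $L$. Given $n$ independent observations from the diluted model, let hats denote empirical quantities. Let $\hat\gamma$ minimize $|\hat\rho_j|$, and put $\zeta=(1+\sqrt{2\log(3/\beta)})/\sqrt n$. Then*

$$
\hat E[\psi^\top\hat\gamma]\ \pm\ \left(\zeta|\hat\gamma|+\frac{120\,\big(|\hat\rho_j(\hat\gamma)|+\zeta(1+|\hat\gamma|)\big)}{\eta^2\,(\hat\sigma-\zeta)_+}\right)
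$$

*covers $\theta_j$ with probability at least $1-\beta-4L\eta$. If $\sigma>0$ and $\rho_j$ has a zero, the length of this interval is $O_P(n^{-1/2})$.*

The analyst need not know $\lambda$. The constants do not depend on the graph or on the number of hidden variables, and invalid proxies simply produce a wide interval. Coverage is averaged over $\lambda$, so there is no conflict with the impossibility of uniform consistency (Robins et al., 2003). The order $\eta^{-2}$ is optimal, but the constant is conservative.

## 6 RELATED WORK

The closest work is that of Entner et al. (2013), from whom we take the problem, the role of the auxiliary covariate $w$, and the idea of proving completeness by adding a confounder. Related tests appear in Shah et al. (2022) and Huber and Kueck (2022). Liu et al. (2026) give local rules without the pre-treatment assumption. All of these concern adjustment. Bhattacharya and Nabi (2022) verify front-door assumptions with a Verma constraint. Independence and Verma constraints are the only equality constraints when hidden state spaces are unrestricted (Evans, 2018), and they do not distinguish $G_1$ from $G_2$.

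Equations (1)–(3) come from the proximal literature (Kuroki and Pearl, 2014; Miao et al., 2018; Tchetgen Tchetgen et al., 2024). Recent extensions to categorical confounders and to a single proxy (Saha et al., 2026; Vollmer et al., 2026) also take the roles of the variables as known. Kummerfeld et al. (2024) and Xie et al. (2024) select proxies from data in linear models with a prescribed form of confounding. To our knowledge, Theorem 1 is the first guarantee for a proximal estimate that needs neither linearity nor structural knowledge beyond time order. Corollary 1(b) restates in our framework a known warning about instruments (Parente and Santos Silva, 2012).

Asking that constraints survive changes of parameters is the notion of stability in Pearl (2009), and its justification by null sets follows Meek (1995). The distinction between intended and received treatment, used to prove Theorem 4, appears in Richardson and Robins (2013). Theorem 5 is a smoothed analysis in the sense of Spielman and Teng (2004).

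## 7 CONCLUSIONS

A proximal estimate can be justified from the observed distribution, in the same almost-everywhere sense in which an adjustment set can. This extends data-driven effect estimation to models in which no admissible set exists.

Some limits remain. Theorem 3 covers all procedures, but only graphs with two proxies. Theorem 4 covers all categorical models, but requires stability only under changes of the treatment table and shifts of the outcome. Requiring every mechanism to be generic may identify more, and we have not characterized how much. For continuous covariates, conditions such as (i′) cannot be tested uniformly (Canay et al., 2013), which is why Theorem 5 uses finitely many features. We have not treated continuous treatments or evaluated the method empirically.

## APPENDIX: PROOFS

### Proof of Theorem 1 (Soundness)

**(a)** Fix $j$. Let $I=1\{x=j\}$ in the original model, and let $s=1+\lambda_0+\lambda_1$. The diluted treatment can be generated from $x$ by independent randomization. Its indicator $I'$ then has mean $(I+\lambda_j)/s$ given $x$, all covariates and both potential outcomes.

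Inside the expectations that define $\mathcal R_j(\mu)$, we may therefore replace $I'+\mu$ by $(I+\lambda_j+s\mu)/s$. So dilution only reindexes these spaces, and leaves $\mathcal K_j$ and condition (i) unchanged. The same substitution shows that (i′) is unchanged. Condition (ii) in the diluted model says that some $h$ satisfies

$$
E[(I+\lambda)(y(j)-h(V))\mid A]=0 \tag{5}
$$

at $\lambda=\lambda_j$.

Let $\Lambda$ be the set of $\lambda\ge0$ for which (5) has a solution. Take $\lambda\in\Lambda$ with any solution $h$, and put $f=E[y(j)-h(V)\mid A]$. For any other $\lambda'\in\Lambda$, with solution $h'$,

$$
E[(I+\lambda')(h'-h)\mid A]=E[(I+\lambda')(y(j)-h)\mid A]=(\lambda'-\lambda)f .
$$

Hence $f\in\mathcal R_j(\lambda')$.

If $\Lambda$ is infinite, then $f\in\mathcal K_j$, and (i) gives $\theta_j-E[h(V)]=E[f]=0$. If $\Lambda$ is finite, take it as the exceptional set, since (ii) fails outside it. Under (i′), three elements of $\Lambda$ already place $f$ in two spaces that meet only in zero.

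**(b)** If $y+\delta x$ and $y+\delta'x$ both have bridges, with $\delta\ne\delta'$, then subtracting gives a bridge for $x$. Rule R2\* excludes this.

**(c)** There are finitely many pairs $A,V$. The parameter sets on which a rule errs are semialgebraic, and so measurable.

Dilution with $\lambda_{1-j}=0$ moves the table of $x$ along a segment towards the table that always assigns $j$. By (a), the tables for which R1\* reports a wrong $\theta_j$ meet each ray from that table in a countable set. They form a null set, by integration in polar coordinates.

If $x$ is a parent of $y$, move mass $\delta$ from the second outcome level to the first in every row with $x=1$. This adds $\delta x$ to the conditional mean of the first indicator. By (b) and Fubini's theorem, R2\* applies only on a null set. □

### A lemma on linear systems

**Lemma 1.** *Let the matrix $M(t)$ and the vector $b(t)$ be polynomial in $t\in\mathbb R^d$. Call $t$* regular *if $M(t)$ has its maximal rank $r$. Then either $M(t)h=b(t)$ is solvable at every regular $t$, or it is solvable only within the zero set of a nonzero polynomial.*

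*Proof.* Wherever the system is solvable, all minors of order $r+1$ of $(M(t),b(t))$ vanish. At regular points the converse holds. Either all these minors vanish identically, or one of them is a nonzero polynomial. □

This justifies the algorithm of Section 5. For almost every model, the matrix of each bridge system has maximal rank among all tables of $x$, so $(\lambda,\delta)=0$ is regular. A passing candidate then solves the system at every regular point. Any fixed $D$ that does not do so is almost surely excluded by one draw from a density. Each draw therefore lowers the dimension of the remaining affine set, until only such solutions remain.

### Proof of Theorem 2 (Applicability)

Condition (ii) follows from (1). Put $\bar g=E[g(V)\mid U,Z]$ and $\pi=P(x=j\mid A,U)$. By (1), every element of $\mathcal R_j(\lambda)$ has the form $E[(\pi+\lambda)\bar g\mid A]$. We show that $\mathcal K_j=\{0\}$.

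**(a)** Here $\pi$ is a function of $(w,U,Z)$. Suppose that one function has representations $(\lambda,\bar g)$ and $(\lambda',\bar g')$ with $\lambda\ne\lambda'$. The second assumption gives

$$
\pi\,(\bar g-\bar g')=\lambda'\bar g'-\lambda\bar g .
$$

Given $(U,Z)$, both $\bar g$ and $\bar g'$ are constant, while $\pi$ is not. Hence $\bar g=\bar g'$. It follows that $(\lambda'-\lambda)\bar g=0$, so the function is zero.

**(b)** Work in one stratum $z$. Let $M(\lambda)$ have entries $P(a,u\mid z)(\pi(a,u,z)+\lambda)$, and consider the system

$$
M(0)g_0=M(1)g_1=\dots=M(k)g_k. \tag{6}
$$

Suppose that (6) has only the zero solution. Then each of these matrices has rank $k$, and their column spaces have only zero in common. For $f\in\mathcal K_j$, the vector $(P(a\mid z)f(a,z))_a$ lies in the column space of $M(\lambda)$ for infinitely many $\lambda$. By Lemma 1 it lies in those of $M(0),\dots,M(k)$, so it is zero.

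System (6) has only the zero solution when some maximal minor, a polynomial in the table of $x$, is nonzero. It therefore suffices to find one such table.

Let $x$ depend on $a$ alone, with distinct probabilities $\pi_a$, and let $F$ be the common value in (6). Choose any $k+1$ rows of $P(a,U\mid z)$. They satisfy a linear relation whose coefficients $c_a$ are all nonzero. Hence

$$
\sum_a \frac{c_aF_a}{\pi_a+\lambda}=0\qquad(\lambda=0,\dots,k).
$$

The Cauchy matrix $(1/(\pi_a+\lambda))$ is invertible, so $F$ vanishes on these rows. The rows were arbitrary, so $F=0$. Each $M(\lambda)$ in (6) has rank $k$ for this table, so every $g_\lambda$ is zero. □

### Proof of Theorem 3 (Completeness)

Let $V=v\cup Z$. The variable $y(j)$ depends only on $U$, $Z$ and its own noise. The d-separations and the rank of $P(v\mid U,z)$ therefore give (1) with $A=a\cup w\cup Z$.

**(a)** Without the edge we have $y(0)=y(1)$, so $y$ has a bridge from $V$ given $a\cup Z\cup\{x\}$. Suppose that $x$ had a bridge $g$. Then, for both $j$ and all $a,z$,

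$$
\sum_uP(u,z,x=j)\,P(a\mid u,z)\,\big(j-\bar g(u,z)\big)=0 .
$$

The rank of $P(a\mid U,z)$ forces both $\bar g=0$ and $\bar g=1$. So R2\* applies.

**(b)** We check the assumptions of Theorem 2(a). The first follows from d-separation. The second follows from $a\perp\!\!\!\perp w\mid U,Z$ and the rank of $P(a\mid U,z)$.

For the third, d-connected sets in a categorical DAG are dependent for almost every parameter value (Meek, 1995). Thus $x$ and $w$ are dependent in some stratum $(u,z)$ for some parameter value. Relabelling states moves this dependence to any chosen stratum. Independence in a stratum is a polynomial condition, so almost every parameter value gives dependence in all strata.

**(c)** Now $U\cup Z$ d-separates $x$ from $\mathcal W\setminus Z$. Form $G^+$ by adding a binary hidden root $u'$ with children $x$ and $y$. Any path that uses a new edge to reach a covariate has a collider at $x$ or $y$. So in $G^+$ the set $U\cup Z$ d-separates $\{x,u'\}$ from $\mathcal W\setminus Z$. All parents of $y$ lie in $\{x,u'\}\cup U\cup Z$, and hence

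$$
y\perp\!\!\!\perp\mathcal W\setminus Z\mid x,U,Z\qquad\text{in }G^+ .
$$

Define a map $\Phi$ from parameters of $G^+$ to parameters of $G$. It keeps the tables of the original covariates, averages the table of $x$ over $u'$, and takes $P(y\mid x,U,Z)$ as the table of $y$. By the displayed independence, $\Phi$ preserves the observed distribution.

The map $\Phi$ is rational and has a smooth right inverse, given by tables that ignore $u'$. It is therefore a submersion along this inverse, and hence almost everywhere. Consequently, preimages of null sets are null, and preimages of sets of positive measure have positive measure.

The effects at $\vartheta$ and at $\Phi(\vartheta)$ differ by a rational function of $\vartheta$. This function is nonzero when $x$ and $y$ both depend on $u'$ and on nothing else. So it is nonzero almost everywhere.

Suppose that a sound procedure gave an answer on a set of parameters of $G$ of positive measure. It would give the same answers on the preimage of this set in $G^+$. Almost all of them would be wrong there, contradicting soundness. □

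### Proof of Theorem 4 (Exact identified set)

In a fixed categorical DAG, the parameters that satisfy a constraint form a semialgebraic set, whose boundary is null. Outside the countable union of these boundaries, every model is stable.

**Necessity.** Take a stable model with interventional tables $D$. Its tables are positive, so Definition 2 gives a valid nearby table for small $\lambda$ of either sign. Applying it together with a shift $\delta$ produces the observed table (4). Hence $D$ passes. Without the edge, $D_0=D_1=P(\omega,y)$, and the same argument applies with $\delta=0$.

**Sufficiency.** Let $D$ pass. Introduce a binary hidden variable $u$, the intended treatment, and put

$$
\begin{aligned}
R_j(\omega,u=j,y)&=(1+2\epsilon)P(\omega,j,y)-\epsilon D_j(\omega,y),\\
R_j(\omega,u=1-j,y)&=D_j(\omega,y)-R_j(\omega,u=j,y).
\end{aligned}
$$

These entries are positive for small $\epsilon>0$, because $D$ is a candidate. For both $j$, summing over $y$ gives the same table

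$$
R(\omega,u)=(1+2\epsilon)P(\omega,x=u)-\epsilon P(\omega).
$$

Draw $(\mathcal W,u)$ from $R$, using a complete DAG. Let $u$ be the only parent of $x$, and set

$$
P(x=j\mid u)=\frac{1\{u=j\}+\epsilon}{1+2\epsilon},\qquad P(y\mid\omega,u,x=j)=\frac{R_j(\omega,u,y)}{R(\omega,u)}.
$$

The observed table of this model is $[R_j(\omega,j,y)+\epsilon D_j(\omega,y)]/(1+2\epsilon)=P(\omega,j,y)$. Its interventional tables are $D$.

The table of $x$ has only two free entries. Dilution by $\lambda$ turns it into

$$
\frac{1\{u=j\}+\mu_j}{1+\mu_0+\mu_1},\qquad \mu_j=\epsilon+(1+2\epsilon)\lambda_j .
$$

The map from $\lambda$ to this table is a local diffeomorphism at zero. So every small change of the table, combined with a small shift, produces an observed table of the form (4) with $(\lambda,\delta)$ small. Since $D$ passes, the model is stable.

If $D_0=D_1=P(\omega,y)$, then $R_0=R_1$. The edge $x\to y$ can then be deleted, and only $\delta=0$ is needed. □

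### Proof of Corollary 1

**(a)** For a passing candidate, (5) is solvable for all $\lambda$ near zero. The same holds in case (b) of Theorem 4. If (i) holds, the proof of Theorem 1 shows that all these candidates give the value (3).

Otherwise, choose $j$ and $f\in\mathcal K_j$ with $E[f]\neq0$. For almost every parameter value, zero is a regular point, so Lemma 1 gives $f\in\mathcal R_j(\lambda)$ for all small $\lambda$. The true candidate passes, since the model is stable and constants in $h_1$ absorb shifts.

Add $\epsilon f(\omega)P(\omega)d(y)$ to the true $D_j$, where $d\ne0$ has zero sum and $\epsilon$ is small. The result is a candidate. The left side of (5) changes by a multiple of $f$, which a change of $h$ absorbs, so this candidate passes. Its value of $\theta_j$ differs by $\epsilon E[f]\,d$.

**(b)** Take $D_0=D_1=P(\omega,y)$ and $\delta=0$. Then (4) leaves the law of $(\mathcal W,y)$ unchanged, and transforms the treatment index by an invertible $2\times2$ matrix. Since $x\in V\setminus A$, applying the inverse matrix to the treatment argument of a bridge gives a bridge for the new table. Theorem 4(b) applies. □

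### Proof of Theorem 5 (Uniform bias bound)

Let $S_0=(X,\bar X)$ and $\sigma_0\le1$ be the values of $S$ and $\sigma$ before dilution. Dilution multiplies $S_0$ on the right by a square matrix of norm 1, so $\sigma\le\sigma_0$. We may assume $\sigma_0>0$. By symmetry, take $j=1$. In the undiluted model put

$$
b(\gamma)=E[\phi\,(y(1)-\psi^\top\gamma)],\qquad r_\lambda(\gamma)=E[(x+\lambda)\,\phi\,(y(1)-\psi^\top\gamma)],
$$

and let $M_\lambda=(1+\lambda)X+\lambda\bar X$. Then

$$
r_{\lambda'}(\gamma)-r_\lambda(\gamma)=(\lambda'-\lambda)\,b(\gamma),\qquad r_\lambda(\gamma)-r_\lambda(\gamma')=M_\lambda(\gamma'-\gamma).
$$

Set $\epsilon=\sigma_0\eta^2/20$. Call $\lambda\in[0,1]$ *bad* if $|r_\lambda(\gamma)|<\epsilon|b(\gamma)|$ for some $\gamma$. The bad set is relatively open.

Suppose that its measure exceeds $2\eta$. Reducing modulo $\eta$ gives three bad points $t_0,t_1,t_2$ at mutual distances at least $\eta$. Let $\gamma_0,\gamma_1,\gamma_2$ be corresponding vectors, indexed so that $b=b(\gamma_0)$ has the largest norm. For $i=1,2$,

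$$
(t_i-t_0)\,b=M_{t_i}(\gamma_i-\gamma_0)+r_{t_i}(\gamma_i)-r_{t_0}(\gamma_0).
$$

So there are vectors $g_i$ with $|b-M_{t_i}g_i|<2\epsilon|b|/\eta$.

Now $M_{t_1}g_1-M_{t_2}g_2=Xp+\bar Xp'$, where

$$
p=(1+t_1)g_1-(1+t_2)g_2,\qquad p'=t_1g_1-t_2g_2 .
$$

Hence $|(p,p')|<4\epsilon|b|/(\sigma_0\eta)$. Also $(t_1-t_2)g_1=(1+t_2)p'-t_2p$, which gives $|g_1|\le\sqrt5\,|(p,p')|/\eta$. Since $\|M_{t_1}\|\le2$,

$$
|b|<\frac{8\sqrt5\,\epsilon|b|}{\sigma_0\eta^2}+\frac{2\epsilon|b|}{\eta}\le\frac{20\,\epsilon|b|}{\sigma_0\eta^2}=|b|,
$$

a contradiction. The bad sets of the two arms therefore have total measure at most $4\eta$.

Outside them, $|b(\gamma)|\le|r_\lambda(\gamma)|/\epsilon$ for every $\gamma$. The first coordinate of $b(\gamma)$ is $(\theta_1-E[\psi^\top\gamma])/2$, and $r_\lambda=(1+2\lambda)\rho_1$. This gives the bias bound.

For the interval, consider a sample mean of vectors with norm at most 1. Its expected distance from its expectation is at most $n^{-1/2}$. By the bounded differences inequality, this distance exceeds $\zeta$ with probability at most $\beta/3$. Apply this to $S$, to $E[\phi\,y\,(x,1-x)]$ and to $E[\psi]$. With probability at least $1-\beta$, for all $\gamma$,

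$$
\sigma\ge\hat\sigma-\zeta,\qquad|\rho_j(\gamma)-\hat\rho_j(\gamma)|\le\zeta(1+|\gamma|),\qquad\big|(E-\hat E)[\psi^\top\gamma]\big|\le\zeta|\gamma| .
$$

Coverage follows, since $\lambda$ is bad with probability at most $4L\eta$. If $\rho_j(\gamma^*)=0$, then $|\hat\rho_j(\hat\gamma)|\le|\hat\rho_j(\gamma^*)|=O_P(n^{-1/2})$. If also $\sigma>0$, then $\hat\gamma\to\gamma^*$ in probability, which gives the stated length. □

**Sharpness.** Let $V=\emptyset$ and $A=\{w\}$, with $w$ binary. Write $e_w=E[x\mid w]$, $m_w=E[y(1)\mid w]$ and $c_w=\mathrm{Cov}(x,y(1)\mid w)$, and let $e_0\ne e_1$. Then (5) is solvable exactly when

$$
(m_0-m_1)(e_0+\lambda)(e_1+\lambda)+c_0(e_1+\lambda)-c_1(e_0+\lambda)=0 .
$$

With a hidden confounder, this can be any quadratic up to scale. If both roots are positive, then $c_0$ and $c_1$ have the same sign, so the bias $E[c_w/(e_w+\lambda)]$ is nonzero. Distinct roots give two exceptional values in Theorem 1. A double root in $(0,1)$ shows that the order $\eta^{-2}$ in Theorem 5 cannot be improved.
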